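# A Ceiling on Neighborliness for Incoherent Projections of the Cross Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a $d$ by $n$ matrix with orthonormal rows, $d\sim\delta n$, and let $C$ be the cross polytope in $\mathbf R^n$. Donoho proved that for uniformly random $A$, the polytope $AC$ is with high probability centrally $\lfloor\rho d\rfloor$-neighborly whenever $\rho<\rho_N(\delta)$. We bound the improvement available from any *incoherent* projection, random or deterministic. By this we mean that all entries of $A^tA-\delta I$ tend uniformly to zero.

We define a function $\rho_U(\delta)$ and show that, for $\rho>\rho_U(\delta)$ and large $n$, no incoherent projection is centrally $\lfloor\rho d\rfloor$-neighborly. We prove that $\rho_U(\delta)\sim(\log 2-\frac12)/\log(1/\delta)$ as $\delta\to0$. Thus $\rho_U/\rho_N\to e(2\log2-1)=1.0500\ldots$, and in this limit incoherent projections can improve on $\rho_N$ by at most about five percent.

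The function $\rho_U$ is also an exact threshold, at every $\delta\in(0,1)$. Above it, a null vector proving that a face is lost can be found with a bounded number of multiplications by $A^tA$. Below it, for uniformly random $A$, every procedure using $o(n)$ multiplications fails to find one with probability tending to one.

## 1. Introduction

### 1.1. *Neighborliness of Projected Cross Polytopes*

Let $C$ be the $\ell^1$ ball in $\mathbf R^n$, and let $A$ be a $d$ by $n$ matrix with orthonormal rows and with columns $a_1,\dots,a_n$. Up to linear equivalence, every centrally symmetric $d$-polytope with $2n$ vertices has the form $P=AC$. We call $P$ *centrally $k$-neighborly* if the $2n$ points $\pm a_i$ are distinct, and any $k$ or fewer of them, no two antipodal, are the vertices of a proper simplicial face. This is the condition under which $\ell^1$ minimization recovers every $k$-sparse $x$ from $Ax$ [2].

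Donoho [3] studied uniformly random $A$ with $d\sim\delta n$. He found a function $\rho_N$ such that, with overwhelming probability, all faces with $k\le\rho d$ vertices survive projection when $\rho<\rho_N(\delta)$. He also found the larger threshold $\rho_W$ up to which most faces survive. Donoho and Tanner [4, Theorems 1.4 and 1.5] later showed that

$$\rho_N(\delta)\sim\frac1{2e\log(1/\delta)},\qquad \rho_W(\delta)\sim\frac1{2\log(1/\delta)},\qquad\delta\to0.\tag{1.1}$$

How much could be gained by a sharper analysis, or by a better choice of $A$? Linial and Novik [11] proved that the order $d/\log(1/\delta)$ cannot be exceeded. Their volume argument leaves considerable room in the constant. The explicit version in [8, Lemma 2.4] gives $k\le(2\log9+o(1))d/\log(1/\delta)$, about 24 times Donoho's guarantee.

### 1.2. *Incoherent Projections*

Put $\Pi=A^tA$. We call a sequence $A=A_n$ *incoherent with ratio* $\delta\in(0,1)$ if

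$$\max_{i,j}|(\Pi-\delta I)_{ij}|\to0,\qquad n\to\infty.\tag{1.2}$$

Geometrically, the $a_i$ have nearly equal lengths and are nearly orthogonal. No rate of convergence is required. Taking traces gives $d/n\to\delta$.

With high probability, (1.2) holds for uniform random projections, for the row spaces of random sign matrices, and for randomly selected rows of Hadamard matrices. It also holds for equiangular tight frames and for fixed unions of mutually unbiased bases. Chen et al. [1] verify a stronger condition for all these examples, and show that it forces the weak threshold to be $\rho_W$. That caps their neighborliness at about $e\rho_Nd$ for small $\delta$. We replace the factor $e$ by $1.051$.

**Corollary 1.1.** *There is $\delta_0>0$ with the following property. If $(A_n)$ is incoherent with ratio $\delta<\delta_0$, then for all large $n$ the polytope $A_nC$ is not centrally $k$-neighborly for any $k\ge1.051\,\rho_N(\delta)\,d$.*

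### 1.3. *Null Vectors*

We prove this by constructing vectors in the null space. For $v\ne0$, let $k(v)$ be the least number of coordinates which together carry at least half of $\|v\|_1$. A null vector with $k(v)\le k$ rules out central $k$-neighborliness; see Section 2.

**Theorem 1.** *There is a function $\rho_U(\delta)$, defined in Section 3.2, with the following property. For each $\rho>\rho_U(\delta)$ there is a randomized iteration, depending only on $\rho$ and $\delta$, which consists of a fixed number of multiplications by $\Pi$ and coordinatewise operations. For every incoherent sequence with ratio $\delta$, its output $v$ obeys*

$$\mathrm{Prob}\{v\ne0,\ Av=0,\ k(v)\le\rho d\}\to1 .$$

*In particular, $AC$ is not centrally $\lfloor\rho d\rfloor$-neighborly for large $n$.*

The definition of $\rho_U$ is a variational problem about scalar random variables. We solve it at both ends of the range of $\delta$.

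**Theorem 2.**

$$\rho_U(\delta)\sim\frac{2\log2-1}{2\log(1/\delta)},\qquad\delta\to0,\tag{1.3}$$

$$\lim_{\delta\to1}\rho_U(\delta)=2\bigl(1-\Phi(\sqrt{2\log2})\bigr)=0.2390\ldots.\tag{1.4}$$

Here $\Phi$ is the standard normal distribution function. Corollary 1.1 follows from Theorem 1, (1.1) and (1.3). The number in (1.4) is Schneider's constant [16], which random projections approach as $\delta\to1$ [6]. So the ceiling is asymptotically attained at one end of the range, and attained to within about five percent at the other.

### 1.4. *Searching for Lost Faces*

The bound $\rho_U$ is the exact limit for a much larger class of procedures than our iteration.

**Theorem 3.** *Let $A$ be a uniform random projection with $d/n\to\delta\in(0,1)$, and let $\rho<\rho_U(\delta)$. Consider any randomized procedure, with unlimited computation, which sees $A$ only through $o(n)$ adaptively chosen products $\Pi x$. The probability that it outputs a nonzero $v$ with $Av=0$ and $k(v)\le\rho d$ tends to zero.*

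Note that $n$ products reveal $\Pi$ completely, while a bounded number suffice above $\rho_U$.

Theorem 3 concerns finding null vectors, and does not decide whether they exist for $\rho$ between $\rho_N$ and $\rho_U$. Theorem 1 makes no claim about projections violating (1.2). Throughout, $n\to\infty$ before any limit is taken in $\delta$.

### 1.5. *Related Work*

The idea of steering the coordinates of a vector by successive Gaussian fields comes from incremental message passing, developed by Montanari [13] and El Alaoui and Sellke [7]. For Gaussian data, Montanari and Zhou [14] and Huang, Sellke and Sun [10] describe algorithmically attainable coordinate distributions by stochastic control problems. The problem defining $\rho_U$ is a discrete relative of theirs. The construction behind (1.3) resembles the incremental greedy search of Gamarnik and Li [9] for large submatrices.

Our iteration has the form of orthogonal message passing [12]. Its Gaussian behavior for nearly deterministic matrices is studied in [5], [20] and [1], under polynomial decay of the entries in (1.2). We give a proof requiring no rate.

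The first step in proving Theorem 3 is the usual rotation-invariance argument for matrix–vector queries, as in [17]. In the opposite direction from ours, Stojnic [18] has improved the lower bound $\rho_N$ at fixed values of $\delta$.

## 2. Neighborliness and Null Vectors

We recall the easy half of the standard null space criterion.

**Lemma 2.1.** *If $v\ne0$, $Av=0$ and $k(v)\le k$, then $AC$ is not centrally $k$-neighborly.*

*Proof.* Let $K$ index the $k(v)$ largest coordinates in absolute value. Suppose the points $\mathrm{sgn}(v_i)a_i$, $i\in K$, span a face as required. Then they are linearly independent, so $v_{K^c}\ne0$. Also, some $u$ has $\langle u,a_i\rangle=\mathrm{sgn}(v_i)$ on $K$ and $|\langle u,a_i\rangle|<1$ off $K$. Hence $0=\langle u,Av\rangle>\|v_K\|_1-\|v_{K^c}\|_1\ge0$, a contradiction. $\square$

We need the analog of $k(v)$ for a random variable $X$ with $0<E|X|<\infty$. Let $X^*$ be the decreasing rearrangement of $|X|$ on $[0,1]$, and define $\omega(X)$ by

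$$\int_0^{\omega(X)}X^*=\tfrac12E|X|.$$

If $J$ is uniform on $\{1,\dots,n\}$, then $k(v)=\lceil n\,\omega(v_J)\rceil$.

**Lemma 2.2.** *If an event $K$ obeys $E|Y|1_K\ge\frac12E|Y|$, then*

$$\omega(X)\le\mathrm{Prob}(K)+E|X-Y|/E|X|.$$

*In particular, $\omega$ is continuous in the Wasserstein distance $W_1$ at every nonzero $X$.*

*Proof.* We have $\int_0^{\mathrm{Prob}(K)}X^*\ge E|X|1_K\ge\frac12E|X|-\frac12E|X-Y|$. Moreover $X^*\ge\frac12E|X|$ on $[0,\omega(X))$, because half the mass lies to the right of $\omega(X)$. The inequality follows. For continuity, apply it in both directions to a coupling on an atomless space. $\square$

## 3. Constructing Null Vectors

We now define $\rho_U$ and prove Theorem 1, deferring one lemma to Section 5.

### 3.1. *Centering the Projector*

Put

$$\kappa=\sqrt{\frac{1-\delta}{\delta}},\qquad Q=\frac{\delta I-\Pi}{\sqrt{\delta(1-\delta)}}.$$

The eigenvalues of $Q$ are $1/\kappa$ on the null space and $-\kappa$ on the row space. Therefore

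$$A(Q+\kappa I)=0,\qquad Q^2=I+(\kappa^{-1}-\kappa)Q.\tag{3.1}$$

Every $x$ thus gives a null vector $Qx+\kappa x$. For suitable $x$, the coordinates of $Qx$ look like fresh Gaussian noise, which we may inspect before choosing the next $x$. The following definition models one coordinate of this process.

### 3.2. *Defining $\rho_U$*

**Definition 1.** A *chain* consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_m$ and random variables $f_1,Z_1,\dots,f_m,Z_m$ such that:

- $f_j$ is $\mathcal F_{j-1}$-measurable;
- $Z_j$ is $\mathcal F_j$-measurable, standard normal, and independent of $\mathcal F_{j-1}$;
- the $2m$ variables are orthonormal in $L^2$.

An *output* of the chain is a variable

$$X=\sum_{j=1}^m c_j(Z_j+\kappa f_j),\qquad 0\ne c\in\mathbf R^m.\tag{3.2}$$

**Definition 2.** $\rho_U(\delta)=\delta^{-1}\inf\omega(X)$, the infimum being over all outputs of all chains.

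Scaling does not change $\omega$. When $\|c\|_2=1$ we have

$$EX^2=1/\delta,\qquad E|X|\ge b(\delta)>0.\tag{3.3}$$

For the second claim, note that $B=\sum c_jZ_j$ is standard normal and $EXB=1$. Thus $1\le tE|X|+\delta^{-1/2}\|B1_{|B|>t}\|_2$, and we take $t$ large.

Call a chain *concrete* if $f_j=\varphi_j(G,Z_1,\dots,Z_{j-1})$, where $G$ is a standard normal vector in some $\mathbf R^q$ independent of $Z$, and each $f_j$ is orthogonal to all affine functions of $(G,Z)$.

**Lemma 3.1.** *For every output $X$, some output $X'$ of a concrete chain has $|X'|$ distributed as $|X|$. Every concrete chain is an $L^2$ limit of concrete chains with Lipschitz $\varphi_j$, and also of concrete chains with polynomial $\varphi_j$.*

*Proof.* Sample each $f_j$ from its conditional law given the earlier variables, using a fresh normal $U_j$. This realizes the joint law in the form $f_j=\phi_j(U,Z_1,\dots,Z_{j-1})$.

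Take two further independent normals $U',U''$. Put $s=\mathrm{sgn}(U'U'')$, $G=(U,U',U'')$ and $f_j'=s\,\phi_j(U,sZ_1,\dots,sZ_{j-1})$. Then $(sf',sZ)$ has the original law. Also $(U',U'')$ is independent of $(U,sZ)$, and $Es=EsU'=EsU''=0$. Hence $(f',Z)$ is a concrete chain.

For the last claim, approximate each $\varphi_j$ by a function of the desired type in the same variables. Subtract its projection on affine functions, and apply Gram–Schmidt in increasing order of $j$. $\square$

### 3.3. *The Iteration*

Fix a concrete chain with Lipschitz $\varphi_j$. Let $g$ be an $n$ by $q$ array of independent standard normals. Applying functions row by row, define

$$h^j=Q\,\varphi_j(g,h^1,\dots,h^{j-1}),\qquad j=1,\dots,m.\tag{3.4}$$

**Lemma 3.2.** *Under (1.2), for every Lipschitz $\psi$,*

$$n^{-1}\sum_i\psi(g_i,h^1_i,\dots,h^m_i)\to E\psi(G,Z)\qquad\text{in probability.}$$

*Proof of Theorem 1.* By Lemmas 2.2 and 3.1, some Lipschitz concrete chain has an output $X$ with $\omega(X)<\rho\delta$. Run (3.4) and put

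$$v=\sum_jc_j\bigl(h^j+\kappa\varphi_j(g,h^1,\dots,h^{j-1})\bigr).$$

By (3.1), $Av=0$. By Lemma 3.2, the empirical law of the coordinates of $v$ tends to the law of $X$ in $W_1$, in probability. Hence $k(v)/n\to\omega(X)<\rho\delta$ in probability. Lemma 2.1 gives the last assertion. $\square$

## 4. Properties of $\rho_U$

We now prove Theorem 2. When $\|c\|_2=1$, an output is within $\kappa$ of a standard normal $Z$ in $L^2$. So $\rho_U(\delta)\to\omega(Z)$ as $\delta\to1$. The identity $E|Z|1_{|Z|>t}=e^{-t^2/2}E|Z|$ then gives (1.4).

For (1.3), write

$$L=\log(1/\delta),\qquad\alpha=\int_0^1\frac{2r\,dr}{(1+r)^2}=2\log2-1.$$

### 4.1. *Prescribing an Output*

Let $Z_1,\dots,Z_m$ be independent standard normals, independent of $\mathcal F_0$, and let $\mathcal F_j=\sigma(\mathcal F_0,Z_1,\dots,Z_j)$. For $Y\in L^2(\mathcal F_m)$ put $y_j=EYZ_j$ and

$$D_0=E[Y|\mathcal F_0],\qquad D_j=E[Y|\mathcal F_j]-E[Y|\mathcal F_{j-1}]-y_jZ_j.$$

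Thus $D_j$ is the $j$th martingale difference of $Y$ with its projection on $Z_j$ removed.

**Lemma 4.1.** *Suppose $y_j>0$ and $\|D_{j-1}\|_2\le\kappa y_j$ for $j=1,\dots,m$. Then for every $\eta>0$ there is an output $X$ with $E|X-Y|\le\|D_m\|_2/\kappa+\eta$.*

*Proof.* The $D_j$ are orthogonal to each other and to all the $Z_l$. Adjoin to $\mathcal F_0$ mean-zero variables $\zeta_1,\dots,\zeta_m$, independent of each other and of everything else, with

$$E\zeta_j^2=\kappa^2y_j^2-\|D_{j-1}\|_2^2,\qquad\sum_jE|\zeta_j|\le\eta.$$

This is possible by letting $\zeta_j$ be nonzero only rarely. Put $c_j=y_j$ and $f_j=(D_{j-1}+\zeta_j)/(\kappa y_j)$ for $j\le m$.

Put $c_{m+1}=\|D_m\|_2/\kappa$. If this is nonzero, append $f_{m+1}=D_m/\|D_m\|_2$ and a fresh normal $Z_{m+1}$. We obtain a chain with output $X=Y+\sum\zeta_j+c_{m+1}Z_{m+1}$. $\square$

### 4.2. *The Upper Bound in (1.3)*

We build $Y$ from $m-1$ small batches of large values, each selected by the noise seen so far. A final batch, much more numerous, has small values and carries less than half the mass.

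Fix $m\ge3$ and $\eta>0$. For $j=1,\dots,m$ put

$$r_j=\frac jm,\qquad\beta_j=\frac{\sqrt{2j-1}}m,\qquad b_j=\frac1{(m+j-3)(m+j-2)},\qquad\mu_j=r_j(b_j-b_{j+1}),$$

with $b_{m+1}=0$. Summation by parts and telescoping give

$$\sum_{j\le m}\mu_j=\frac1m\sum_{j\le m}b_j=\frac1{(m-2)(2m-2)}>\frac2{(2m-3)(2m-2)}=2\mu_m.\tag{4.1}$$

Also, by convergence of Riemann sums,

$$\alpha_m\equiv\sum_{j<m}\frac{\mu_j^2}{\beta_{j+1}^2b_{j+1}^2}=\sum_{j<m}\frac{4j^2}{(2j+1)(m+j-3)^2}\to\alpha,\qquad m\to\infty.\tag{4.2}$$

Now let $\delta\to0$ with $m$ and $\eta$ fixed. For $Z$ standard normal, define $\tau$ and $\lambda$ by

$$\mathrm{Prob}\{|Z|>\tau\}=p\equiv\delta L^2,\qquad\lambda=E\bigl[\,|Z|\bigm||Z|>\tau\bigr].$$

Then $\lambda^2\sim\tau^2\sim2L$. Put $\varepsilon_m=p$ and

$$\varepsilon_j=(1+\eta)\frac{\delta}{\lambda^2}\cdot\frac{\mu_j^2}{\beta_{j+1}^2b_{j+1}^2},\qquad j<m.$$

For small $\delta$ we can choose disjoint events $S_1,\dots,S_{m-1}\in\mathcal F_0$ with $\mathrm{Prob}(S_j)=\varepsilon_j/p$. Let $S_m$ be the whole space.

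The sum $W_j=\sum_{l\le j}\beta_lZ_l$ has variance $r_j^2$. With $\chi(x)=\mathrm{sgn}(x)1_{|x|>\tau}$, define

$$Y_j=\frac{\mu_j}{\varepsilon_j\lambda}\,1_{S_j}\,\chi(W_j/r_j),\qquad Y=\sum_{j=1}^mY_j.$$

Then $Y_j$ is nonzero with probability $\varepsilon_j$, and

$$E|Y_j|=\frac{\mu_j}\lambda,\qquad EY_j^2=\frac{\mu_j^2}{\varepsilon_j\lambda^2},\qquad EY_jZ_l=\frac{\mu_j\beta_l}{r_j}1_{l\le j}.$$

Consequently $y_l=\beta_lb_l$, and

$$\|Y_j\|_2=\frac{y_{j+1}}{\sqrt{(1+\eta)\delta}}\quad(j<m),\qquad\|Y_m\|_2=\frac{\mu_m}{L\lambda\sqrt\delta}.\tag{4.3}$$

We check the hypothesis of Lemma 4.1. Clearly $D_0=0$. For $l>j$, let $Z,Z'$ be standard normals with correlation $r_j^2/r_l^2<1$. Then

$$\frac{\|E[Y_l|\mathcal F_j]\|_2^2}{\|Y_l\|_2^2}=\frac{E\chi(Z)\chi(Z')}{p}\le\mathrm{Prob}\{|Z'|>\tau\mid|Z|>\tau\}\to0.$$

Since $\kappa\sim\delta^{-1/2}$, (4.3) gives, for $1\le j<m$ and small $\delta$,

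$$\|D_j\|_2\le\|Y_j\|_2+\sum_{l>j}\|E[Y_l|\mathcal F_j]\|_2\le\kappa y_{j+1}.$$

Finally $\|D_m\|_2/\kappa\le\|Y_m\|_2/\kappa=o(1/\lambda)$. So there is an output $X$ with $E|X-Y|=o(1/\lambda)$.

Let $K$ be the union of the disjoint events $\{Y_j\ne0\}$, $j<m$. By (4.1),

$$E|X|1_K-E|X|1_{K^c}\ge\lambda^{-1}\Bigl(\sum_{j<m}\mu_j-\mu_m-o(1)\Bigr)>0.$$

Hence $\omega(X)\le\mathrm{Prob}(K)=(1+\eta)\alpha_m\delta/\lambda^2$. Letting $\eta\to0$ and $m\to\infty$ proves $\limsup_{\delta\to0}2L\rho_U(\delta)\le\alpha$.

### 4.3. *The Lower Bound in (1.3)*

Let $X$ be any output with $\|c\|_2=1$, and put $\varepsilon=\omega(X)$. We may assume $\varepsilon\le\delta/L$. After adjoining an independent uniform variable to $\mathcal F_m$, choose $K\in\mathcal F_m$ with

$$\mathrm{Prob}(K)=\varepsilon,\qquad E|X|1_K=E|X|1_{K^c}.\tag{4.4}$$

We correlate $X$ with a Gaussian martingale, stopped when $K$ first becomes reasonably likely. All error terms below tend to zero with $\delta$, uniformly over chains and outputs.

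*The test martingale.* Let $r(t)$ be the increasing bijection of $[0,1]$ determined by $dt=12r(1+r)^{-4}dr$, and put $w(t)=(1+r(t))^2/\sqrt6$. Substitution gives

$$\int_0^tw^2=r(t)^2,\qquad\int_0^1w=\sqrt6\,\alpha,\qquad\int_0^1(1+r(t))^2dt=6\alpha.\tag{4.5}$$

Put $t_j=\sum_{l\le j}c_l^2$ and $\beta_j=c_j^{-1}\int_{t_{j-1}}^{t_j}w$, with $\beta_j=0$ if $c_j=0$. Let $W_j=\sum_{l\le j}\beta_lZ_l$. By Cauchy–Schwarz and orthonormality,

$$\mathrm{Var}\,W_j\le r(t_j)^2,\qquad EXW_m=\sqrt6\,\alpha.\tag{4.6}$$

Fix a positive integer $N$ and set

$$\xi=\max_j\Bigl(|W_j|-\sqrt{2L}\,\bigl(r(t_j)+2/N\bigr)\Bigr)_+.$$

Group the indices according to an interval $[s-1/N,s]$, $s\in\{1/N,\dots,1\}$, containing $r(t_j)$. Within a group the variance is at most $s^2$, and the subtracted threshold is at least $\sqrt{2L}\,s(1+1/N)$. The exponential maximal inequality gives

$$\mathrm{Prob}\{\xi>x\}\le2N\delta^{1+2/N}e^{-x^2/2},\qquad x\ge0.$$

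By (3.3), $E|X|\xi=o(1)$.

*Stopping.* Put $\theta=L^{-1/2}$, and let $T$ be the first $j$ with $\mathrm{Prob}(K|\mathcal F_j)>\theta$, or $\infty$ if there is none. Then $T\le m$ on $K$, and $\mathrm{Prob}\{T\le m\}\le\varepsilon/\theta$ by Doob's inequality. Hence

$$|EX1_K(W_m-W_T)|\le\delta^{-1/2}\bigl(E1_{T\le m}(W_m-W_T)^2\bigr)^{1/2}\le\sqrt{\varepsilon/(\theta\delta)}=o(1).$$

In (4.6) we may therefore replace $W_m$ by $W_T$ on $K$. Put $u(t)=1+r(t)+4/N$. Using (4.4) and the bound on $\xi$, we get

$$\sqrt6\,\alpha\le\sqrt{2L}\,E|X|1_Ku(t_T)+o(1)\le\sqrt{2L\varepsilon}\,\bigl(EX^21_Ku(t_T)^2\bigr)^{1/2}+o(1).\tag{4.7}$$

*The variance remaining after time $t$.* Given $t\in[0,1)$, let $j$ be the first index with $t_j>t$. On $K$, the conditions $t_T>t$ and $T\ge j$ are equivalent. Write $X=X'+X''$, where

$$X'=\sum_{l<j}c_lZ_l+\kappa\sum_{l\le j}c_lf_l.$$

Then $\delta E(X'')^2\le\delta+1-t$. Both $X'$ and $\{T\ge j\}$ are $\mathcal F_{j-1}$-measurable, and on that event $\mathrm{Prob}(K|\mathcal F_{j-1})\le\theta$. So $\delta E(X')^21_K1_{T\ge j}\le\theta$. The triangle inequality now gives, uniformly in $t$,

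$$\delta EX^21_K1_{t_T>t}\le1-t+o(1).$$

Integrating against the increasing function $u^2$, and using $\delta EX^2=1$, we obtain

$$\delta EX^21_Ku(t_T)^2\le u(0)^2+\int_0^1(1-t)\,d(u^2)+o(1)=\int_0^1u^2+o(1).$$

Insert this in (4.7). It follows that $\liminf_{\delta\to0}2L\rho_U(\delta)\ge6\alpha^2/\int_0^1u^2$. As $N\to\infty$ the right side tends to $\alpha$, by (4.5). This completes the proof of Theorem 2. $\square$

## 5. Gaussian Behavior of the Iteration

In this section we prove Lemma 3.2. All objects depend on $n$, while the orders of tensors and the numbers of terms in sums are fixed.

### 5.1. *Background*

Call an $n$ by $n$ matrix *flat* if its operator norm is $O(1)$ and its entries are uniformly $o(1)$. By (1.2), $Q$ is flat.

View $g$ as a standard normal vector in $H=\mathbf R^{n\times q}$. For $T\in H^{\otimes p}$, $p\ge1$, let $I_p(T)$ be the multiple Wiener–Itô integral of the symmetrization of $T$ [15, Chapter 2].

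A *flattening* of a tensor is a matrix obtained by dividing its indices into two nonempty groups. A family $(T_i)_{i\le n}$ in $H^{\otimes p}$ is itself a tensor with $p+1$ indices. We call the family

- *tame*, if all its flattenings have operator norm $O(1)$;
- *diffuse*, if it is tame and all flattenings of the individual $T_i$ have operator norm $o(1)$, uniformly in $i$.

For $p=1$ the two notions coincide. A random vector in $\mathbf R^n$ is tame, or diffuse, if it is a finite sum of vectors $(I_p(T_i))_i$ of that kind. The columns of $g$ are diffuse. We use two standard facts.

**(F1)** If $X,X'$ are tame, then $EX(X')^t$ has operator norm $O(1)$, and each moment of $X_i$ is bounded uniformly in $i$. These follow from the Itô isometry and hypercontractivity.

**(F2)** Take any fixed number of coordinates of diffuse vectors, at indices which may depend on $n$. Along any subsequence where their covariance matrix converges, they converge jointly to a centered normal vector, in law and in all moments.

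Fact (F2) is the theorem of Nualart–Peccati and Peccati–Tudor [15, Theorems 5.2.7 and 6.2.3]. It says that multiple integrals of fixed orders with convergent covariances are jointly asymptotically normal if the partial self-contractions of their kernels tend to zero. That hypothesis holds here, since the norm of a contraction is at most the operator norm of a flattening of one factor times the Euclidean norm of the other.

Define the coordinatewise product $\diamond$ by multilinearity from

$$I_p(T_i)\diamond I_{p'}(T'_i)=I_{p+p'}(T_i\otimes T'_i).$$

The *Wick polynomial* of centered variables $x_1,\dots,x_s$ is defined, starting from the empty product $1$, by

$$:\!x_1\cdots x_s\!:\ =\ :\!x_1\cdots x_{s-1}\!:x_s-\sum_{l<s}E[x_lx_s]:\!\prod_{l'\ne l,s}x_{l'}\!:.\tag{5.1}$$

For identity covariance, with repetitions allowed, these are the products of Hermite polynomials. The Appendix proves the following.

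**Lemma 5.1.** *Let $X^1,\dots,X^s$ be diffuse, $s\ge2$, and let $F=X^1\diamond\dots\diamond X^s$. Then:*

- *$F$ is tame.*
- *$RF$ is diffuse for every flat $R$.*
- *$F_i$ differs from $:\!X^1_i\cdots X^s_i\!:$ by $o(1)$ in $L^2$, uniformly in $i$.*

### 5.2. *Polynomial Chains*

Take a concrete chain with polynomials $\tilde\varphi_j$. Their Hermite expansions contain only terms of degree at least two.

We define $Y^j=(g,\tilde h^1,\dots,\tilde h^j)$ recursively. Form $F^j$ by replacing each Hermite product in $\tilde\varphi_j$ by the corresponding $\diamond$ product of columns of $Y^{j-1}$, and put $\tilde h^j=QF^j$. By Lemma 5.1, $F^j$ is tame and $\tilde h^j$ is diffuse.

We claim that there is a set of $n-o(n)$ *good* indices on which, uniformly,

$$\mathrm{Cov}(Y^j_i,Y^j_{i'})=1_{i=i'}\,I+o(1).\tag{5.2}$$

This is exact for $j=0$. Assume it for $j-1$. By Lemma 5.1, for good $i$ and $l\le j$,

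$$F^l_i=\tilde\varphi_l(Y^{l-1}_i)+o(1)\quad\text{in }L^2.\tag{5.3}$$

Let $F'$ be one of $F^1,\dots,F^j$ or a column of $g$. Put $a=1$ if $F'$ is $F^j$, and $a=0$ otherwise. Consider

$$M=EF^j(F')^t-aI.$$

By (F1), $M$ has bounded operator norm. By (F2), (5.2), (5.3) and the orthogonality relations of a concrete chain, its entries at pairs of good indices are uniformly $o(1)$. Let $R$ agree with $M$ at those pairs and vanish elsewhere. Then $R$ is flat, so $RF'$ is diffuse.

By (F2), $Y^{j-1}_i$ and $(RF')_i$ are asymptotically jointly normal. Conditional expectations in a normal vector are affine, and $\tilde\varphi_j$ is orthogonal to affine functions. Hence, uniformly over good $i$,

$$o(1)=EF^j_i(RF')_i=\sum_{i'}R_{ii'}^2+aR_{ii}.$$

The remaining $o(n)$ rows and columns of $M$ have bounded length. So the Frobenius norm obeys $\|M\|_F^2=o(n)$.

The covariance of $\tilde h^j$ with $\tilde h^l$ has the form $aQ^2+QMQ$. Its covariance with a column of $g$ has the form $QM$. Both $QMQ$ and $QM$ have squared Frobenius norm $o(n)$, so all but $o(n)$ of their rows have length $o(1)$. Finally $Q^2-I$ is flat, by (3.1). Discarding $o(n)$ further indices proves (5.2).

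By (F2), distinct good rows of $Y^m$ are asymptotically independent copies of $(G,Z)$. With (F1), this gives

$$n^{-1}\sum_i\psi(Y^m_i)\to E\psi(G,Z)\quad\text{in }L^2\tag{5.4}$$

for every continuous $\psi$ of polynomial growth.

### 5.3. *Lipschitz Chains*

Let the $\varphi_j$ in (3.4) have Lipschitz constant $\Lambda$. By Lemma 3.1, choose a polynomial concrete chain with $\|\varphi_j-\tilde\varphi_j\|_2\le\eta$ for all $j$. Put

$$e_j=\limsup_n\bigl(n^{-1}E\|h^j-\tilde h^j\|_2^2\bigr)^{1/2}.$$

Use (5.3), the moment bounds on the exceptional indices, and (5.4) with $\psi=(\varphi_j-\tilde\varphi_j)^2$. They give

$$e_j\le\max(\kappa,\kappa^{-1})\Bigl(\Lambda\sum_{l<j}e_l+\eta\Bigr).$$

Thus $e_j=O(\eta)$, with a constant independent of the polynomials. Letting $\eta\to0$ transfers (5.4) to the iteration (3.4) for Lipschitz $\psi$. Lemma 3.2 follows. $\square$

## 6. Proof of Theorem 3

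We show that a random coordinate of a successful output is close to the output of a chain. We may fix the internal randomness of the procedure. We may also let its last query be $v$ itself. Let $m=o(n)$ be the number of queries.

### 6.1. *The Answers Are Nearly Gaussian*

The span $V_j$ of the first $j$ queries and answers is invariant under $\Pi$, and $\Pi$ is known on it. So nothing is lost by taking the $j$th query $x_j$ orthogonal to $V_{j-1}$ and of length $\sqrt n$. We still have $v\in V_m$.

Given the earlier answers, orthogonal invariance shows that $\Pi$ acts on $V_{j-1}^\perp$ as a uniform projector of rank $d-j+1$ in dimension $n-2j+2$. Hence

$$\Pi x_j=\delta_jx_j-\sqrt{\delta_j(1-\delta_j)}\,h_j.$$

Here $\delta_j$ has the $\mathrm{Beta}\bigl(\frac{d-j+1}2,\frac{n-d-j+1}2\bigr)$ law. Independently, $h_j$ is uniform among vectors of length $\sqrt n$ orthogonal to $V_{j-1}$ and $x_j$. With $\kappa_j=\sqrt{(1-\delta_j)/\delta_j}$, a successful output has, after scaling, the form

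$$v=\sum_jc_j(h_j+\kappa_jx_j),\qquad\|c\|_2=1.\tag{6.1}$$

Generate $h_j$ from a fresh standard normal vector $z_j\in\mathbf R^n$, by taking its component $z_j^\perp$ orthogonal to $V_{j-1}$ and $x_j$ and rescaling. Exponential tail bounds show that $\|z_j^\perp\|_2/\sqrt n\to1$ and $\kappa_j\to\kappa$ in probability, uniformly in $j$.

Write $[h]$, $[z]$, $[x]$ for the matrices with the indicated columns. In the orthonormal system $n^{-1/2}(x_1,h_1,x_2,\dots)$, the matrix $[z]-[z^\perp]$ is $2m$ by $m$. It has independent standard normal entries in a fixed pattern, and zeros elsewhere. By Jensen's inequality its expected norm is at most that of a full Gaussian matrix, which is $O(\sqrt m)$.

Since $[x]^t[h]=0$, there is a sequence $\eta_n\to0$ such that, with probability tending to one,

$$\|[h]-[z]\|\le\eta_n\sqrt n,\qquad\|[x]^t[z]\|\le\eta_nn,\qquad\max_j|\kappa_j-\kappa|\le\eta_n.\tag{6.2}$$

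### 6.2. *Fixing the Coefficients*

The coefficients in (6.1) are chosen after all the answers are seen, whereas those in (3.2) are deterministic. We remove this difference by conditioning.

Suppose that the success probability stays bounded away from zero along a subsequence. Fix $\eta\in(0,1)$, and take an $\eta$-net of the unit sphere of $\mathbf R^m$ with at most $(3/\eta)^m$ points. Then there are a fixed unit vector $c^\circ$ and an event $\Omega$ of probability $e^{-o(n)}$ on which the procedure succeeds, (6.2) holds, and $\|c-c^\circ\|_2\le\eta$. On $\Omega$,

$$\Bigl\|v-\sum_jc^\circ_j(z_j+\kappa x_j)\Bigr\|_2\le\bigl(\eta/\sqrt\delta+o(1)\bigr)\sqrt n.\tag{6.3}$$

From now on we work conditionally on $\Omega$. Reveal all the $\delta_j$, and then the coordinates of $z_1,z_2,\dots$ one at a time. Apply to each coordinate its conditional distribution function, followed by $\Phi^{-1}$. This produces standard normal vectors $z_j'$, each independent of everything revealed before $z_j$.

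Talagrand's inequality [19] says that the monotone coupling of a law $\nu$ on $\mathbf R$ with $N(0,1)$ has mean square distance at most twice the relative entropy of $\nu$. By the chain rule for relative entropy,

$$\sum_jE\|z_j-z'_j\|_2^2\le2\log\bigl(1/\mathrm{Prob}(\Omega)\bigr)=o(n).\tag{6.4}$$

### 6.3. *Extracting a Chain*

Take a uniform index $J$ and a standard normal vector $Z''\in\mathbf R^m$, independent of each other and of the rest. Let $\mathcal F_j$ be generated by $J$, $Z''$, all the $\delta_l$, and $z_1,\dots,z_j$. Put

$$Z_j=(z'_j)_J,\qquad f^\circ_j=(x_j)_J.$$

These obey the first two conditions of Definition 1, and the $f_j^\circ$ are orthonormal.

The matrix $\Gamma_{jl}=Ef_j^\circ Z_l$ vanishes for $l\ge j$. By (6.2) and (6.4), its operator norm is $o(1)$. Define

$$f=f^\circ-\Gamma Z+\Gamma Z''.$$

Then $f_j$ is $\mathcal F_{j-1}$-measurable, $EfZ^t=0$, and $Eff^t=(I-\Gamma\Gamma^t)+\Gamma\Gamma^t=I$. So $(f,Z)$ is a chain. By (6.3) and (6.4), its output $X=\sum c_j^\circ(Z_j+\kappa f_j)$ obeys

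$$E|X-v_J|\le\eta/\sqrt\delta+o(1).$$

Let $K$ be the event that $J$ indexes one of the $k(v)$ largest coordinates of $v$ in absolute value. Then $\mathrm{Prob}(K)\le\rho d/n$ and $E|v_J|1_K\ge\frac12E|v_J|$. Lemma 2.2 and (3.3) give

$$\delta\rho_U(\delta)\le\omega(X)\le\delta\rho+\frac{\eta}{b(\delta)\sqrt\delta}+o(1).$$

For small $\eta$ this contradicts $\rho<\rho_U(\delta)$. $\square$

## Appendix

*Proof of Lemma 5.1*

By multilinearity we may suppose $X^l_i=I_{p_l}(T^l_i)$. We prove the first two claims for two tame factors $S,T$. The general case follows by grouping factors.

Divide the $H$-indices into row indices and column indices. This turns $S_i$ and $T_i$ into matrices, possibly with a single row or column. Their norms are uniformly bounded.

*Tameness.* By transposing, we may put $i$ among the row indices. At least one factor, say $S$, then has a column index. For every $x$,

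$$\sum_i\|(S_i\otimes T_i)x\|_2^2\le\max_i\|T_i\|^2\sum_i\|(S_i\otimes I)x\|_2^2=O(\|x\|_2^2).$$

The last step holds because the stacked matrices $S_i$ form a flattening of $S$.

*Diffuseness.* Multiplication by $R$ preserves tameness. Consider a flattening of $\sum_jR_{ij}S_j\otimes T_j$. Each factor has at least one index, and both groups are nonempty. So, exchanging the factors if necessary, $S$ has a row index and $T$ has a column index. For unit vectors $x,y$, Cauchy–Schwarz gives

$$\Bigl|\sum_jR_{ij}\langle y,(S_j\otimes T_j)x\rangle\Bigr|\le\max_j|R_{ij}|\Bigl(\sum_j\|(S_j^t\otimes I)y\|_2^2\Bigr)^{1/2}\Bigl(\sum_j\|(I\otimes T_j)x\|_2^2\Bigr)^{1/2}.$$

Both sums are $O(1)$ by tameness. The right side is therefore $o(1)$, uniformly in $i$.

*Wick polynomials.* Fix $i$ and drop it from the notation. The product formula for multiple integrals [15, Chapter 2] expresses $(X^1\diamond\dots\diamond X^{s-1})X^s$ as a sum over partial matchings of the indices of $T^s$ with those of $T^1,\dots,T^{s-1}$. The empty matching gives $X^1\diamond\dots\diamond X^s$. The matchings of all indices of $T^s$ with all indices of a single $T^l$ give $E[X^lX^s]$ times the $\diamond$ product of the other factors.

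In every remaining matching, either some factor has both matched and unmatched indices, or $T^s$ is matched to at least two factors. In either case the contraction applies a flattening of one diffuse factor to tensors of bounded Euclidean norm, and so is $o(1)$.

Thus $\diamond$ products obey the recursion (5.1) up to $o(1)$ in $L^2$. By hypercontractivity, these errors remain $o(1)$ after multiplication by further factors. Induction on $s$ completes the proof. $\square$
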